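# The Exponent of Adversarial Hypothesis Testing with a Privately Randomized Input Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial binary hypothesis testing when the observations are channel outputs. Each hypothesis is a finite set of memoryless channels on finite alphabets, and an adversary selects one of them at every step. The inputs come from a transmitter that has private randomness and no feedback. The best type-II error exponent under vanishing type-I error has a single-letter formula when the input is deterministic or known to the detector. The private case was left open. We prove that no algorithm, given the alphabets and the channels, approximates this exponent to within any fixed additive constant, even when all transition probabilities are positive rationals. This holds for fixed-length and sequential tests, and for adaptive and non-adaptive adversaries. The proof shows along the way that the multi-letter entropy region of a finite family of maps is uncomputable. It uses the polynomial Freiman–Ruzsa theorem and the undecidability theorem behind the disproof of the Aldous–Lyons conjecture.

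## I. Introduction

When independent samples come from either $p$ or $q$, the best type-II error exponent under vanishing type-I error is $D(p\|q)$. This is the Chernoff–Stein lemma [1], [2]. A sequential test attains $D(p\|q)$ and $D(q\|p)$ at the same time [3].

These formulas survive the introduction of an adversary. Suppose that each hypothesis is a closed convex set of distributions, and that the adversary picks the distribution of every sample. The exponent is then the least divergence between the two sets. This was shown for a non-adaptive adversary in [4], and by Brandão, Harrow, Lee and Peres [5] for one who sees past samples. Modak, Bakshi, Dey and Prabhakaran [6] proved that a sequential test attains the least divergences in both directions against the adaptive adversary.

The next step is to let the testing side act on the observations through a channel input. Without an adversary, repeating the best input letter is optimal [7]. Modak, Sangwan, Bakshi, Dey and Prabhakaran [8] studied the adversarial version. They found single-letter exponents for a deterministic transmitter and for one that shares randomness with the detector. For a transmitter with only private randomness, they determined when the exponent is positive and showed that inputs with memory can beat i.i.d. inputs. They left its value open.

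Several obstructions to formulas are known elsewhere in information theory. Ahlswede [9] showed that the maximal-error capacity problem for arbitrarily varying channels contains the zero-error capacity problem. Elkouss and Pérez-García [10] proved that capacity is uncomputable for channels with memory. Li [11], Kühne and Yashfe [12], and Yashfe [13] proved that exact feasibility questions about network codes and entropy vectors are undecidable, by encoding algebraic word problems. Undecidability of an exact question still allows the underlying quantity to be computed to any accuracy.

### A. Our work

We show that the open problem of [8] has no computable solution. The private-randomness exponent cannot be approximated to within any fixed number of bits (Theorem 1). The alphabets are part of the input to the algorithm, the type-I error is required to vanish, and the transmitter has no feedback. The same construction covers the sequential tests and adaptive adversaries of [6].

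In particular, there is no general single-letter formula of the usual kind, which can be evaluated by a grid search over auxiliary variables of computably bounded cardinality. Also, no computable function of the channels bounds the input block length needed to come within one bit of the exponent (Corollary 1).

The proof has two parts.

1. We embed any finite system of bounds on multi-letter entropies in a testing problem (Theorem 2). Each bound becomes a mode of attack. The difficulty is that the adversary may interleave the modes. We add a hierarchy of coded inputs that makes interleaving unprofitable and that the transmitter cannot use to evade the bounds.

2. We show that such systems express the local statistics of finite permutation actions (Theorem 3). Finitely many entropy bounds force one random vector to be approximately a coordinate permutation of another. Optimizing these statistics is uncomputable by the work of Bowen, Chapman, Lubotzky and Vidick [15], [16], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [17].

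The second part concerns a variant of the entropy characterization problem of Csiszár and Körner [14], with deterministic channels and an unconstrained input law.

### B. Notation

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A map $f$ acts on sequences letter by letter. For $x,y\in\mathbb F_2^n$, $|x|$ is the Hamming weight, $xy$ is the coordinatewise product, and $D_x$ is the diagonal matrix with diagonal $x$. For a permutation $\sigma$ of $[n]$, $(x\circ\sigma)(t)=x(\sigma(t))$. We write $\|M\|$ for the rank of a matrix over $\mathbb F_2$, and $M[T,T']$ for its submatrix with rows $T$ and columns $T'$.

## II. Problem Setup

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets. The hypotheses are two finite sets of channels from $\mathcal X$ to $\mathcal Y$:
$$H_0:\ \mathcal W=\{W(\cdot|\cdot,s)\}_{s},\qquad H_1:\ \overline{\mathcal W}=\{\overline W(\cdot|\cdot,\bar s)\}_{\bar s}.$$
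We call $(\mathcal W,\overline{\mathcal W})$ an *instance* if all transition probabilities are positive rationals.

The transmitter draws $X_1,X_2,\dots$ from a joint law of its choice. The law is public, but the realization is hidden from the adversary and the detector. The adversary knows the hypothesis and chooses the states, possibly at random. A *non-adaptive* adversary chooses them in advance. An *adaptive* adversary chooses the state at time $t$ after seeing $Y^{t-1}$. We write $\mathbb P$ and $\mathbb Q$ for the resulting laws under $H_0$ and $H_1$.

A test consists of a stopping time $\tau$ for the outputs and a decision $\hat H$. It may be randomized. With suprema taken over adversaries, the errors are
$$\pi_{1|0}=\sup\mathbb P(\hat H=1),\qquad \pi_{0|1}=\sup\mathbb Q(\hat H=0).$$

An exponent $E$ is *achievable with fixed length* if there are input laws and tests, indexed by $n$, with
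$$\tau=n,\qquad \pi_{1|0}\to0,\qquad \liminf_{n\to\infty} -\tfrac1n\log\pi_{0|1}\ge E .$$
It is *achievable sequentially* if this holds with $\tau=n$ relaxed to $\sup\mathbb E_{\mathbb P}[\tau]\le n$.

The two kinds of test and two kinds of adversary give four optimal exponents. We name three of them:

- $\underline{\mathcal E}$, the smallest, is for fixed length and an adaptive adversary.
- $\overline{\mathcal E}$, the largest, is for sequential tests and a non-adaptive adversary.
- $\mathcal E_{\rm pvt}$ is for fixed length and a non-adaptive adversary. It is the limit as $\epsilon\to0$ of the exponent $\mathcal E^\epsilon_{\rm pvt}$ of [8], in which $\pi_{1|0}\le\epsilon$.

**Remark 1.** The two further constraints considered in [6] also give exponents in $[\underline{\mathcal E},\overline{\mathcal E}]$.

- Suppose that $\tau\le n$ is required with probability tending to one, and that $\pi_{1|0}\to0$. Declaring $H_1$ at time $n$ if the test has not stopped reduces this to fixed length.
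- Suppose that both errors must be at most $\beta\to0$, and that the exponent is the limit of $\log(1/\beta)/\sup\mathbb E_{\mathbb P}[\tau]$. The upper bound $\overline{\mathcal E}$ is immediate. For the lower bound, repeat a length-$n$ scheme independently until it accepts $H_0$, and declare $H_1$ after $n^2$ rejections.

We also need a problem about entropies. For maps $f_1,\dots,f_m$ on a finite set $\mathcal U$, the *entropy region* $\mathcal H\subset\mathbb R^m$ is the closure of the set of vectors
$$\Big(\tfrac1nH(f_1(U^n)),\dots,\tfrac1nH(f_m(U^n))\Big),$$
over all $n$ and all laws on $\mathcal U^n$. It is compact. It is convex because independent blocks can be concatenated.

An *entropy system* assigns to each $i$ a rational threshold $a_i\ge0$ and either the *upper constraint* $h_i\le a_i$ or the *lower constraint* $h_i\ge a_i$. It is *feasible* if some $h\in\mathcal H$ satisfies all $m$ constraints.

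## III. Results

**Theorem 1.** *Fix any $\Delta>0$. No algorithm takes an arbitrary instance as input and returns a rational number in $[\underline{\mathcal E}-\Delta,\ \overline{\mathcal E}+\Delta]$. In particular, none of the four exponents can be computed to within $\Delta$.*

Let $\mathsf D_n$ be the maximum, over laws of $X^n$, of the minimum of $D(\mathbb P_{Y^n}\|\mathbb Q_{Y^n})$ over randomized non-adaptive adversaries. Independent input blocks of length $n$ achieve $\mathsf D_n/n$, and $\mathcal E_{\rm pvt}=\sup_n\mathsf D_n/n$ (see the Appendix).

**Corollary 1.** *There is no computable function $N$ on instances such that $\max_{n\le N}\mathsf D_n/n\ge\mathcal E_{\rm pvt}-1$ for every instance.*

Theorem 1 follows from the next two results.

**Theorem 2.** *From an entropy system with $m\ge1$ constraints and integer thresholds, one can compute an instance and an integer $r$ with the following properties.*

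*(a) If the system is feasible, then $\underline{\mathcal E}\ge r-m-5$.*

*(b) If $\epsilon\ge0$ and $\overline{\mathcal E}>r-\epsilon$, then some $h\in\mathcal H$ violates no constraint by more than $2^{m+3}(\epsilon+1)$.*

These losses do not depend on $\mathcal U$ or on the thresholds. They therefore become negligible when the system is scaled up.

**Theorem 3.** *No algorithm takes an entropy system as input and halts exactly when it is infeasible. Hence no algorithm computes $\mathcal H$ from $f_1,\dots,f_m$ to a prescribed accuracy in Hausdorff distance.*

## IV. Key Lemmas

The first two lemmas are used for Theorem 2.

**Lemma 1.** *For a feasible system and $\eta>0$, there are $n_0$ and a law on $\mathcal U^{n_0}$ such that:*

- *for each lower constraint, every value of $f_i(U^{n_0})$ has probability at most $2^{-n_0(a_i-\eta)}$;*
- *for each upper constraint, $f_i(U^{n_0})$ takes at most $2^{n_0(a_i+\eta)}$ values.*

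*Proof.* Take a block whose normalized entropies violate no constraint by more than $\eta/3$. Concatenate independent copies to reach a length $n_0\ge3/\eta$. With enough copies, the self-information of every $f_i(U^{n_0})$ is within $n_0\eta/3$ of its mean on an event of probability at least $1/2$. Condition on this event. Only typical values remain, and their probabilities at most double. ∎

The next lemma supplies a causal linear code, in the spirit of tree codes [18].

**Lemma 2.** *For every $N\ge1$ there is a strictly lower triangular $M\in\mathbb F_2^{N\times N}$ such that every $T\subseteq[N]$, with $t=|T|$, satisfies*
$$\|M[T,T^c]\|\ \ge\ \tfrac12\,|T\,\triangle\,[t]|-2\sqrt N .$$

*Proof.* Choose the entries below the diagonal independently and uniformly. The sets $T\setminus[t]$ and $[t]\setminus T$ both have size $d=\frac12|T\triangle[t]|$. The submatrix with these rows and columns lies below the diagonal, so it is uniformly random.

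The space $\mathbb F_2^d$ has at most $4\cdot2^{c(d-c)}$ subspaces of dimension $c$, and each lies in the kernel with probability $2^{-cd}$. So the corank is at least $c$ with probability at most $4\cdot2^{-c^2}$. Take $c=\lceil2\sqrt N\rceil$ and apply a union bound over the $2^N$ sets $T$. ∎

The remaining lemmas are used for Theorem 3. The first says that a change of basis which keeps diagonal matrices nearly diagonal acts on them nearly as a permutation. Its proof adapts the long-code test of [19].

**Lemma 3.** *Let $T\in\mathbb F_2^{n\times n}$ be invertible. Put $\Theta(x)=TD_xT^{-1}$ and $\rho(x)=\min_y\|D_y+\Theta(x)\|$, and let $\bar\rho$ be the average of $\rho$ over $\mathbb F_2^n$. Then $\rho$ is 1-Lipschitz in Hamming distance. Moreover, there is a permutation $\sigma$ such that*
$$|y+x\circ\sigma|\le\|D_y+\Theta(x)\|+280\,\bar\rho\qquad\text{for all }x,y.$$

*Proof.* The map $\Theta$ is additive and multiplicative, and $\|\Theta(x)\|=|x|$. Hence $\rho$ is 1-Lipschitz and subadditive. Writing $x=x'+(x+x')$ with $x'$ uniform gives $d:=\max_x\rho(x)\le2\bar\rho$.

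Let $\phi(x)$ attain the minimum in $\rho(x)$. The rank of a diagonal matrix is the weight of its diagonal, so
$$|\phi(x+x')+\phi(x)+\phi(x')|\le3d\qquad\text{for all }x,x'.$$

We use the linearity test [20], [21]. It states that every $\psi:\mathbb F_2^n\to\mathbb F_2$ differs from some linear function on a fraction of points at most $\Pr[\psi(x+x')\ne\psi(x)+\psi(x')]$, where $x,x'$ are independent and uniform. Applied to each coordinate of $\phi$, it gives a matrix $\Lambda$ with $\mathbb E|\phi(x')+\Lambda x'|\le3d$.

Writing $x=x'+(x+x')$ again, we get $|\phi(x)+\Lambda x|\le9d$ for every $x$. Thus $\|D_{\Lambda x}+\Theta(x)\|\le10d$, and so for all $x,x'$,
$$|\Lambda(xx')+(\Lambda x)(\Lambda x')|\le30d,\qquad |x|\le|\Lambda x|+10d. \tag{1}$$

If a row $\lambda$ of $\Lambda$ has weight at least two, then $\lambda(xx')+\lambda(x)\lambda(x')$ is a nonzero bilinear form. It equals 1 with probability at least $1/4$. By (1), there are at most $120d$ such rows.

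Let $J$ be the set of $i$ for which the $i$-th unit vector is a row of $\Lambda$. If $x$ is the indicator of $J^c$, then $\Lambda x$ is supported on the rows of weight at least two. By (1), $|J^c|\le130d$.

For each $i\in J$, choose a row $t$ equal to the $i$-th unit vector and set $\sigma(t)=i$. Extend $\sigma$ to a permutation. Then $|\Lambda x+x\circ\sigma|\le130d$ for all $x$. Together with $|y+\Lambda x|\le\|D_y+\Theta(x)\|+10d$, this proves the claim. ∎

The last three lemmas are quoted. For random vectors $A,B$ in $\mathbb F_2^N$, let $d[A;B]=H(\tilde A+\tilde B)-\frac12H(A)-\frac12H(B)\ge0$, where $\tilde A,\tilde B$ are independent copies of $A,B$.

**Lemma 4** (Gowers, Green, Manners and Tao [22, Theorem 1.8 and Lemma A.2]).

*(a) There is a subspace $L$ with $d[A;U_L]\le11\,d[A;B]$, where $U_L$ is uniform on $L$.*

*(b) If $A,B$ are jointly distributed and $\Sigma=A+B$, then*
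$$\sum_z\Pr(\Sigma=z)\,d[(A|\Sigma=z);(B|\Sigma=z)]\le3I(A;B)+2H(\Sigma)-H(A)-H(B).$$

Part (a) is the polynomial Freiman–Ruzsa theorem. Part (b) is an entropic Balog–Szemerédi–Gowers lemma.

**Lemma 5** (Marton [23]). *A random vector $A$ in $\mathbb F_2^N$ can be coupled with a uniform vector so that their expected Hamming distance is at most $\sqrt{N(N-H(A))}$.*

A *permutation test* consists of words $\gamma_1,\dots,\gamma_K$ in $p$ generators and their inverses, and a rational-valued function $g:\{0,1\}^K\to[0,1]$. For permutations $\sigma=(\sigma_1,\dots,\sigma_p)$ of $[n]$, put
$$\operatorname{val}(\sigma)=\frac1n\sum_{t=1}^n g\big(\mathbf 1\{\gamma_1(\sigma)(t)=t\},\dots,\mathbf 1\{\gamma_K(\sigma)(t)=t\}\big).$$
Let $\operatorname{val}^*$ be the supremum over $n$ and $\sigma$.

**Lemma 6** ([15], [16]). *No algorithm approximates $\operatorname{val}^*$, given a permutation test and a positive rational accuracy.*

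In [15] this is stated for the sofic value of a subgroup test. Averaging the challenges of such a test gives a permutation test with the same value.

## V. Proof of Theorem 2

### A. Construction of the channels

Let $k=m+2$. Let $\ell\ge1$ be an integer that is at least $\log|\mathcal U|$ and at least every $a_i$. Put $w_i=8\ell\,3^{k-i}$ for $i\in[k]$, so that
$$\tfrac12w_l=4\ell+\sum_{i>l}w_i . \tag{2}$$

An input letter is $x=(u,z_1,\dots,z_k)$, with $u\in\mathcal U$ and $z_i\in\mathbb F_2^{2w_i}$. We call the $z_i$ *keys*, although they are not shared with the detector. Write $z_T=(z_i)_{i\in T}$, $w(T)=\sum_{i\in T}w_i$ and $T_l=[l]\setminus\{2\}$.

There are $2m+2$ *modes*. Mode $j$ specifies three functions of $x$: a checked part $\mathrm{chk}_j$, a forged part $\mathrm{frg}_j$, and a scrambled part $\mathrm{scr}_j$. A dash in the table denotes a constant function.

| Mode | Checked | Forged | Scrambled |
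|---|---|---|---|
| $\mathsf A$ | – | – | $z_1,z_2$ |
| $\mathsf B$ | $z_1,z_2$ | – | $z_1$ |
| $\mathsf C_l$, $2\le l\le k-1$ | $z_{T_l}$ | $z_{T_l}$ | $z_{l+1}$ |
| $\mathsf T_i$, constraint $i$ upper | $z_{[i+2]}$ | $z_1$ | $f_i(u)$ |
| $\mathsf T_i$, constraint $i$ lower | $z_{[i+2]},\ f_i(u)$ | $z_1$ | – |

Give $z_i$ the weight $w_i$ and $f_i(u)$ the weight $a_i$. Define the integers
$$\kappa_j=r-(\text{total weight checked in mode }j)+(\text{total weight scrambled in mode }j). \tag{3}$$

We first define *clean* channels. An output is either $\bot$ or a triple $(j,b,e)$, with $b$ in the range of $\mathrm{frg}_j$ and $e$ in the range of $\mathrm{scr}_j$.

- Under $H_0$, the state is a mode $j$. The output is $(j,\mathrm{frg}_j(x),\mathrm{scr}_j(x))$.
- Under $H_1$, the state is a triple $(j,c,b)$, with $c$ and $b$ in the ranges of $\mathrm{chk}_j$ and $\mathrm{frg}_j$. If $c\ne\mathrm{chk}_j(x)$, the output is $\bot$. Otherwise the output is $(j,b,e)$ with probability $2^{-\kappa_j}$ for each $e$, and $\bot$ with the remaining probability.

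Thus, to imitate $H_0$, the adversary must guess the checked part. It chooses the forged part freely and has no control over the scrambled part.

Choose an integer $r_0\ge1$ for which the values $\kappa_j^0$ given by (3) with $r=r_0$ are all at least $\log|\mathcal X|$. The channels are then well defined for every $r\ge r_0$. Choose an integer $C\ge\max_j\kappa^0_j+2\log|\mathcal X|$, and set $r=r_0+C^2$.

Finally, put $\Gamma=|\mathcal X||\mathcal Y|^2\,2^{\max_j\kappa_j}$ and $\zeta=1/\Gamma$. Under both hypotheses, replace each clean output independently, with probability $\zeta$, by a uniform letter of $\mathcal Y$. The resulting channels form an instance.

Call a key *displayed* in a mode if it is forged or scrambled there. The table has two properties.

- **(P1)** The set of checked keys determines the mode.
- **(P2)** Whether key $i$ is displayed depends only on which of the keys $1,\dots,i-1$ are checked.

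For (P2), key 1 is always displayed. Key 2 is displayed exactly when key 1 is unchecked. A key $i\ge3$ is displayed exactly when the checked keys in $[i-1]$ form the set $T_{i-1}$.

### B. Proof of achievability of Theorem 2

**The scheme.** Fix $\eta>0$, take $n_0$ from Lemma 1, and let $N$ be a large integer. Put $n_i=n_0N^{k+1-i}$ for $1\le i\le k+1$. By discarding a bounded number of outputs, we may assume that $n$ is a multiple of $n_1$. An *$n_i$-block* is one of the consecutive intervals of length $n_i$ that partition $[n]$.

The sequence $U^n$ consists of independent $n_0$-blocks with the law in Lemma 1. Let $M_i$ be the $n\times n$ block diagonal matrix whose blocks are the $n_i\times n_i$ matrix of Lemma 2. Key $i$ consists of $w_i$ *strands*, each of the form
$$\big(I_t,\,(M_iI)_t\big)_{t\in[n]},\qquad I\text{ uniform on }\mathbb F_2^n .$$
All strands and $U^n$ are independent.

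On a set of times $T$, a strand of key $i$ is uniform on a subspace of dimension $|T|+\Phi_i(T)$, where
$$\Phi_i(T)=\|M_i[T,T^c]\| .$$
The function $\Phi_i$ vanishes on unions of $n_i$-blocks. It changes by at most one when a time is added to $T$ or removed from it.

Let $\mathcal A$ be the set of words that the clean channels can output under $H_0$ with this input law. The detector accepts $H_0$ if $Y^n$ is within Hamming distance $2\zeta n$ of $\mathcal A$. By the law of large numbers, $\pi_{1|0}\to0$.

For a mode sequence $j^n$, define
$$P(j^n)=\max_{c^n}\Pr\big(\mathrm{chk}_{j_t}(X_t)=c_t\text{ for all }t\big).$$
A *forging rule* prescribes the forged part at each time as a function of the earlier outputs. Let $\nu(j^n)$ be the largest number of words in $\mathcal A$ that have mode sequence $j^n$ and obey one forging rule.

**Claim 1.** *Uniformly in $j^n$,*
$$\log P(j^n)+\log\nu(j^n)-\sum_t\kappa_{j_t}\le-rn+2\eta n+O(n/\sqrt N),$$
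*where the implied constant depends only on $k$ and $\ell$.*

*Proof.* Let $G_i$, $V_i$ and $R_i\subseteq V_i$ be the sets of times at which key $i$ is checked, displayed and scrambled, respectively. Form $\hat G_i$ by replacing $G_i$, within each $n_i$-block, by the initial segment of the block with the same size. Put $d_i=|G_i\triangle\hat G_i|$. By Lemma 2,
$$\Phi_i(G_i)\ge\tfrac12d_i-2n/\sqrt N. \tag{4}$$

For $1\le i\le k+1$, let $\mathcal D_i$ be the union of

- the sets $G_l\triangle\hat G_l$ with $l<i$, and
- the $n_i$-blocks on which the indicator of some $\hat G_l$ with $l<i$ is not constant.

Each $n_l$-block contains at most one $n_i$-block on which the indicator of $\hat G_l$ is not constant. Hence
$$|\mathcal D_i|\le\sum_{l<i}d_l+kn/N. \tag{5}$$

Within an $n_i$-block and outside $\mathcal D_i$, the set of checked keys in $[i-1]$ is constant. By (P2), changing $V_i$ on $\mathcal D_i$ can turn it into a union of $n_i$-blocks. Therefore
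$$\Phi_i(V_i)\le|\mathcal D_i|\qquad(i\le k). \tag{6}$$
Similarly, by (P1), the mode is constant within each $n_0$-block outside $\mathcal D_{k+1}$.

We now bound the contribution of $U^n$. Let $a_j^+$ and $a_j^-$ be the weights of the functions of $u$ that mode $j$ checks and scrambles, with value zero if there is none. Consider an $n_0$-block that has $d$ times in $\mathcal D_{k+1}$ and mode $j$ at its other times. (If there are no other times, choose $j$ arbitrarily.) By Lemma 1:

- the checks on $U$ in this block pass with probability at most $2^{\ell d-n_0(a_j^+-\eta)}$;
- the scrambled functions of $U$ in this block take at most $2^{\ell d+n_0(a^-_j+\eta)}$ values in $\mathcal A$.

Replacing $n_0a_j^\pm$ by the sum of $a^\pm_{j_t}$ over the block changes each exponent by at most $\ell d$. Since the blocks and strands are independent,
$$\log P(j^n)\le-\sum_iw_i\big(|G_i|+\Phi_i(G_i)\big)-\sum_ta^+_{j_t}+2\ell|\mathcal D_{k+1}|+\eta n. \tag{7}$$

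To bound $\nu(j^n)$, first choose all the scrambled functions of $U$, and then choose the displayed keys in time order. The forging rule leaves no choice for a forged key.

For a strand of key $i$ and a time $t\in V_i$, let $h_{i,t}$ be the increase in dimension when $t$ is added to $V_i\cap[t-1]$. At most $2^{h_{i,t}}$ values at time $t$ are consistent with the earlier displayed values of the strand. The bit $I_t$ is independent of the past, so $h_{i,t}\ge1$. Also $\sum_{t\in V_i}(h_{i,t}-1)=\Phi_i(V_i)$. Hence $\sum_{t\in R_i}h_{i,t}\le|R_i|+\Phi_i(V_i)$, and
$$\log\nu(j^n)\le\sum_iw_i\big(|R_i|+\Phi_i(V_i)\big)+\sum_ta^-_{j_t}+2\ell|\mathcal D_{k+1}|+\eta n. \tag{8}$$

By (3), (7) and (8), the left side of the claim is at most
$$-rn+2\eta n+\sum_iw_i\big(\Phi_i(V_i)-\Phi_i(G_i)\big)+4\ell|\mathcal D_{k+1}| .$$
Substitute (4)–(6). The coefficient of $d_l$ is $\sum_{i>l}w_i+4\ell-\frac12w_l$, which is zero by (2). ∎

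**The type-II error.** It suffices to consider a deterministic adaptive adversary. For each accepted word $y$, fix $\tilde y\in\mathcal A$ that differs from it on a set $F'$ with $|F'|\le2\zeta n$. Let $j^n$ be the mode sequence of $\tilde y$.

Consider the event that the output is $y$ and the noise acts exactly at the times in a set $F$. Outside $F\cup F'$, the adversary's states must have the modes and forged parts of $\tilde y$, and the checks must pass. Removing the check at one time increases the bound $P(j^n)$ by a factor of at most $|\mathcal X|$. So this event has probability at most
$$\zeta^{|F|}\big(|\mathcal X|\,2^{\max_j\kappa_j}\big)^{|F\cup F'|}\,P(j^n)\,2^{-\sum_t\kappa_{j_t}} .$$

Fix $F$, $F'$, $j^n$, and the letters of $y$ and $\tilde y$ on $F\cup F'$. Then $\tilde y^{t}$ determines $y^{t}$ for every $t$. The words $\tilde y$ that contribute therefore obey one forging rule, and there are at most $\nu(j^n)$ of them. Summing,
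$$\pi_{0|1}\le\sum_F(\zeta\Gamma)^{|F|}\sum_{|F'|\le2\zeta n}\Gamma^{|F'|}\sum_{j^n}P(j^n)\,\nu(j^n)\,2^{-\sum_t\kappa_{j_t}} .$$

The first sum equals $2^n$. The second is at most $2^{3n}$, because $\zeta\log\Gamma\le1$. The third has $(2m+2)^n\le2^{(m+1)n}$ terms, each bounded by Claim 1. Hence $\underline{\mathcal E}\ge r-m-5-2\eta-O(1/\sqrt N)$. The channels do not depend on $\eta$ or $N$, so part (a) follows.

### C. Proof of converse of Theorem 2

A detector can add the output noise itself, so we may work with the clean channels. Since $\overline{\mathcal E}>r-\epsilon$, for all large $n$ there are schemes with
$$\sup\mathbb E_{\mathbb P}[\tau]\le n,\qquad\pi_{1|0}=o(1),\qquad\pi_{0|1}\le2^{-n(r-\epsilon)} .$$
Put $\epsilon'=2\epsilon+2$.

**Claim 2.** *For large $n$ and every mode $j$,*
$$H(\mathrm{chk}_j(X^n))-H\big(\mathrm{scr}_j(X^n)\,\big|\,\mathrm{frg}_j(X^n)\big)\ge n(r-\kappa_j-\epsilon').$$

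*Proof.* Under $H_0$, the adversary always uses mode $j$. Under $H_1$, it draws independent copies $X',X''$ of the input process and uses the states $(j,\mathrm{chk}_j(X'_t),\mathrm{frg}_j(X''_t))$ for $t\le n$. After time $n$ it uses independent uniform states of mode $j$. Both adversaries are non-adaptive.

Let $S_t=\log\big(\mathbb P(Y^t)/\mathbb Q(Y^t)\big)$. All expectations below are under $\mathbb P$. By Jensen's inequality, the first $n$ checks pass with probability at least $2^{-H(\mathrm{chk}_j(X^n))}$. Hence
$$\mathbb E S_n\le n\kappa_j+H(\mathrm{chk}_j(X^n))-H\big(\mathrm{scr}_j(X^n)\,\big|\,\mathrm{frg}_j(X^n)\big). \tag{9}$$

Write $S_t=C^2t+S_t^0$. Then $S^0_t$ is the log-likelihood ratio for the same adversaries when $r$ is replaced by $r_0$. By (9), $\mathbb ES^0_n\le Cn$. After time $n$, every increment of $S^0$ is at most $C$.

Put $\Xi=(S^0_{\tau\wedge n})^+$. The negative part of a log-likelihood ratio has expectation at most 1. By data processing, $\mathbb E\,\Xi\le\mathbb ES^0_n+1$.

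A change of measure gives $\mathbb P\big(\hat H=0,\ S_\tau<n(r-\epsilon)-\sqrt n\big)\le2^{-\sqrt n}$. Therefore, with probability $1-o(1)$,
$$C^2\tau+\Xi+C(\tau-n)^+\ge n(r-\epsilon)-\sqrt n. \tag{10}$$

When (10) holds and $\tau\le n$, we have $C^2(n-\tau)\le\Xi+\epsilon n+\sqrt n$. Since $\mathbb E\tau\le n$,
$$C\,\mathbb E(\tau-n)^+\le C\,\mathbb E(n-\tau)^+\le(1+\epsilon)n+o(n).$$

The left side of (10) is nonnegative. Taking its expectation gives
$$\mathbb ES_n=C^2n+\mathbb ES_n^0\ge n(r-2\epsilon-1)-o(n).$$
Together with (9), this proves the claim. ∎

Write $h(\cdot)$ for the entropy of a length-$n$ sequence divided by $n$. By (3) and Claim 2, modes $\mathsf A$ and $\mathsf B$ give
$$h(Z_1,Z_2)\le w_1+w_2+\epsilon',\qquad h(Z_1,Z_2)-h(Z_1)\ge w_2-\epsilon' .$$
So $h(Z_1)\le w_1+2\epsilon'$.

Let $e_l=h(Z_{T_l})-w(T_l)+\epsilon'$, so that $e_2\le3\epsilon'$. Mode $\mathsf C_l$ gives
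$$h(Z_{l+1}|Z_{T_l})\le w_{l+1}+e_l .$$
Thus $e_{l+1}\le2e_l$, and so $e_l\le2^l\epsilon'$. For $3\le l\le k$ it follows that
$$h(Z_{[l]})\le h(Z_1,Z_2)+\sum_{i=2}^{l-1}h(Z_{i+1}|Z_{T_i})\le w([l])+(2^l-3)\epsilon'. \tag{11}$$

Now use mode $\mathsf T_i$, with $l=i+2$. For an upper constraint, it gives
$$h(Z_{[l]})-h(f_i(U)|Z_1)\ge w([l])-a_i-\epsilon' .$$
For a lower constraint, it gives
$$h(Z_{[l]})+h(f_i(U)|Z_1)\ge h(Z_{[l]},f_i(U))\ge w([l])+a_i-\epsilon' .$$

By (11), the vector $\big(h(f_i(U)|Z_1)\big)_{i\in[m]}$ violates no constraint by more than $2^k\epsilon'=2^{m+3}(\epsilon+1)$. It is an average of points of $\mathcal H$, one for each value of the first key sequence. By convexity it lies in $\mathcal H$. This proves part (b). ∎

## VI. Proof of Theorem 3

Given a permutation test and a rational $\theta\in[0,1]$, we construct a system that is feasible exactly when $\operatorname{val}^*\ge\theta$.

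This suffices. An algorithm that halts exactly on infeasible systems would let us enumerate the rationals in $(\operatorname{val}^*,1]$. Enumerating permutations gives lower bounds that converge to $\operatorname{val}^*$. Together these would approximate $\operatorname{val}^*$, contrary to Lemma 6. The second statement of the theorem follows too, since sufficiently accurate approximations of the compact set $\mathcal H$ would certify every infeasible system.

### A. Construction of the system

We may assume that every generator occurs in some word. The system involves the following vectors in $\mathbb F_2^n$.

- For each generator $s$, there are two pairs $A=(A_1,A_2)$ and $A'=(A'_1,A'_2)$. We suppress their dependence on $s$.
- For each word $\gamma_i=s_1^{\varepsilon_1}\cdots s_{L_i}^{\varepsilon_{L_i}}$, there is a chain $\xi^i_0,\dots,\xi^i_{L_i}$.

The $l$-th *link* of this chain has label $s_l$. It is the pair $B=(B_1,B_2)$ equal to $(\xi^i_{l-1},\xi^i_l)$ if $\varepsilon_l=1$, and to $(\xi^i_l,\xi^i_{l-1})$ if $\varepsilon_l=-1$. Pairs are added and multiplied componentwise.

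Let $V_t$ list the $t$-th bits of all these vectors. Let $\tilde g$ be the multilinear polynomial that agrees with $g$ on $\{0,1\}^K$, and put
$$G(V_t)=\tilde g(\chi_1,\dots,\chi_K),\qquad\chi_i=(-1)^{\xi^i_0(t)+\xi^i_{L_i}(t)} .$$

Choose positive integers $\lambda,\mu$ such that $c(v)=\lambda G(v)+\mu$ is a nonnegative integer for every $v$. The alphabet is
$$\mathcal U=\{(v,y):y\in\{0,1\}^{c(v)}\}.$$

With $h$ again denoting entropy divided by $n$, the constraints are as follows.

- **(E1)** $h(V)\le2p+K$ and $h(U)\ge2p+K+\lambda\theta+\mu$.
- **(E2)** $h(\xi_0^1,\dots,\xi^K_0)\ge K$.
- **(E3)** For each link $B$, with $A,A'$ the pairs belonging to its label,
$$h(A_1,A_1',B_1)\ge3,\qquad h(A_2)\ge1,$$
$$h(M)\le1\quad\text{for each }M\in\{A,\ A',\ B,\ A+A',\ A+A'B\}.$$

Every argument of $h$ is a letter-by-letter function of $U^n$, so this is an entropy system.

### B. Proof of feasibility when $\operatorname{val}^*\ge\theta$

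Given permutations $\sigma$ of $[n]$, take all the vectors $A_1$, $A'_1$ and $\xi^i_0$ independent and uniform. Define the other vectors so that every pair $A$, $A'$ or $B$ associated with generator $s$ lies in
$$\{(x,\ x\circ\sigma_s):x\in\mathbb F_2^n\}.$$
This set has $2^n$ elements and is closed under sums and products. Hence (E2) and (E3) hold, and $h(V)=2p+K$.

We have $\xi^i_{L_i}=\xi^i_0\circ\gamma_i(\sigma)$. At each time $t$, the signs $\chi_i$ are independent, with means $\mathbf 1\{\gamma_i(\sigma)(t)=t\}$. By multilinearity,
$$\frac1n\sum_t\mathbb E\,G(V_t)=\operatorname{val}(\sigma). \tag{12}$$

Given $V^n$, take the strings $y$ independent and uniform. Then $h(U)=2p+K+\lambda\operatorname{val}(\sigma)+\mu$. Let $\operatorname{val}(\sigma)$ tend to $\operatorname{val}^*$. Since $\mathcal H$ is compact, the system is feasible.

### C. Proof of converse

Suppose that some $U^n$ violates no constraint by more than $\delta\in(0,1)$. We show that $\operatorname{val}^*\ge\theta-O(\sqrt\delta)$. All implied constants depend only on the test, and in particular not on $n$.

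**Step 1: each generator determines a subspace.** Fix a generator $s$. For every link $B$ with label $s$, (E3) gives
$$H(A,A')\ge2n-2\delta n,\qquad H(A|A',B)\ge n-3\delta n,\qquad H(A_1'|B)\ge n-2\delta n. \tag{13}$$

Put $\Sigma=A+A'$. Each of $H(A)$, $H(A')$ and $H(\Sigma)$ is at most $n+\delta n$. So $I(A;\Sigma)\le4\delta n$, and the right side of Lemma 4(b) for the pair $(A,A')$ is at most $12\delta n$.

Given $U^n$, draw $\Omega_s$ from the conditional law of $\Sigma$ given $A$, independently for different $s$. Then $(A,\Omega_s)$ has the law of $(A,\Sigma)$. The collection $\Omega=(\Omega_s)_s$ satisfies
$$I(\Omega;U^n)\le\sum_sI(\Omega_s;U^n)\le4p\,\delta n.$$
Hence (E2), (E3) and (13) remain valid conditionally on $\Omega$, up to $O(\delta n)$ in the entropies.

By Lemma 4, for each value $\omega$ of $\Omega_s$ there is a subspace $L=L(\omega)$ of $\mathbb F_2^{2n}$ such that $d[(A|\Omega_s=\omega);U_L]$ has average $O(\delta n)$. Write $\bar M$ for the coset $M+L$. For any random vector $M$ and fixed subspace $L$,
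$$d[M;U_L]=H(\bar M)+\tfrac12\big(\dim L-H(M)\big).$$
This is at least $\frac12(\dim L-H(M))$. It is also at least $\frac12H(\bar M)$, since $H(M)\le H(\bar M)+\dim L$. Therefore
$$H(\bar A|\Omega)=O(\delta n),\qquad\mathbb E\dim L\le n+O(\delta n). \tag{14}$$

**Step 2: the subspace is nearly the graph of an invertible matrix.** For a fixed subspace and any jointly distributed $A$ and $M$,
$$H(A+M)\ge H(\bar A+\bar M)+H(A|M,\bar A)\ge H(\bar M)+H(A|M)-2H(\bar A).$$
Apply this conditionally on $\Omega$, with $M=A'$ and with $M=A'B$. By (E3), (13) and (14),
$$H(\bar M|\Omega)=O(\delta n)\qquad\text{for }M\in\{A',\ A'B\}. \tag{15}$$

Consider the projections of $L$ onto the two components of a pair. Once $\Omega$ and $\bar A$ are known, $A_1$ lies in a known coset of the first image, and $A_2$ in a known coset of the second. Both $H(A_1|\Omega)$ and $H(A_2|\Omega)$ are at least $n-O(\delta n)$. By (14), both images have expected dimension at least $n-O(\delta n)$. The two kernels $N_1,N_2\subseteq L$ therefore have expected dimension $O(\delta n)$.

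Let $L_0$ be a complement of $N_1+N_2$ in $L$. Both projections are injective on $L_0$, so $L_0$ lies in the graph of an invertible matrix $T=T(\Omega_s)$. The map $(x,y)\mapsto y+Tx$ takes at most $2^{\dim N_1+\dim N_2}$ values on each coset of $L$. By (15), the vectors
$$R=A'_2+TA'_1,\qquad R'=A_2'B_2+T(A'_1B_1)$$
satisfy $H(R,R'|\Omega)=O(\delta n)$.

**Step 3: the matrix yields a permutation.** The definitions of $R$ and $R'$ give
$$(D_{B_2}T+TD_{B_1})\,A_1'=R'+B_2R .$$
Given $(\Omega,B,R,R')$, this confines $A_1'$ to an affine space of dimension $n-\|D_{B_2}T+TD_{B_1}\|$. But (13) and Step 2 give $H(A'_1|\Omega,B,R,R')\ge n-O(\delta n)$. Hence
$$\mathbb E\,\|D_{B_2}+TD_{B_1}T^{-1}\|=O(\delta n). \tag{16}$$

Apply Lemma 3 to $T$, and call the resulting permutation $\sigma_s$. It depends on $\Omega_s$, but not on the link $B$.

By (16), $\mathbb E\rho(B_1)=O(\delta n)$. Also $H(B_1|\Omega)\ge n-O(\delta n)$. Apply Lemma 5 conditionally on $\Omega$, and use Jensen's inequality and the Lipschitz property of $\rho$. This gives $\mathbb E\bar\rho=O(\sqrt\delta\,n)$. Lemma 3 and (16) now show that every link with label $s$ satisfies
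$$\mathbb E\,|B_2+B_1\circ\sigma_s|=O(\sqrt\delta\,n). \tag{17}$$

**Step 4: the permutations pass the test.** Permutations preserve Hamming distance. Summing (17) along each chain gives
$$\mathbb E\,|\xi^i_{L_i}+\xi^i_0\circ\gamma_i(\sigma)|=O(\sqrt\delta\,n).$$

By (E2) and Lemma 5, we can couple $(\xi_0^i)_i$, conditionally on $\Omega$, with independent uniform vectors $(\tilde\xi^i)_i$ at expected distance $O(\sqrt\delta\,n)$. Their conditional law does not depend on $\Omega$, so they are independent of $\sigma$.

Replacing each $(\xi^i_0,\xi^i_{L_i})$ by $(\tilde\xi^i,\tilde\xi^i\circ\gamma_i(\sigma))$ changes $G(V_t)$ at an expected $O(\sqrt\delta\,n)$ times $t$. The function $G$ is bounded, so the computation in (12) gives
$$\frac1n\sum_t\mathbb E\,G(V_t)\le\mathbb E\operatorname{val}(\sigma)+O(\sqrt\delta)\le\operatorname{val}^*+O(\sqrt\delta).$$

Finally, $H(U^n)\le H(V^n)+\sum_t\mathbb E\,c(V_t)$. By (E1), the left side of the last display is at least $\theta-2\delta$. If the system is feasible, $\delta$ can be arbitrarily small, and so $\operatorname{val}^*\ge\theta$. ∎

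## VII. Proof of Theorem 1

Suppose that an algorithm returns $\hat E\in[\underline{\mathcal E}-\Delta,\overline{\mathcal E}+\Delta]$ on every instance. We may take $\Delta$ to be an integer.

Consider an entropy system with $m$ constraints. Replace $\mathcal U$ by $\mathcal U^q$, and let the maps act coordinatewise. This multiplies the entropy region by $q$. Indeed, one inclusion comes from taking $q$ independent copies, and the other from reading $n$ letters of $\mathcal U^q$ as $qn$ letters of $\mathcal U$. Multiply the thresholds by $q$ as well.

Let $q$ run through the multiples of a common denominator of the thresholds. For each $q$, apply Theorem 2 to the scaled system and compute $\hat E$. Halt if $\hat E<r-m-5-\Delta$.

If the system is feasible, Theorem 2(a) shows that this procedure never halts.

Conversely, suppose that it never halts. Then for every $q$ we have $\overline{\mathcal E}>r-\epsilon$, with $\epsilon=m+6+2\Delta$. By Theorem 2(b), the original region contains a point that violates no constraint by more than $2^{m+3}(\epsilon+1)/q$. By compactness, the system is feasible.

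The procedure thus halts exactly on infeasible systems, contradicting Theorem 3. ∎

## VIII. Discussion

In [5] and [6], and in the deterministic and shared-randomness cases of [8], a closest pair of distributions or channels determines the exponent. Hiding the input from the detector removes every such computable description. The exponent $\mathcal E_{\rm pvt}$ can still be approached from below through the numbers $\mathsf D_n/n$. It is the converse that fails: no effective sequence of upper bounds converges to it on all instances.

Our alphabets grow with the entropy system being encoded, so formulas for special families or fixed alphabets are not excluded. We also do not treat a transmitter with feedback, or a single type-I error level $\epsilon>0$ fixed for all instances.

## Appendix: The multi-letter expression and Corollary 1

Put $\mathsf D_\infty=\sup_n\mathsf D_n/n$. Suppose that the transmitter sends independent blocks with a law attaining $\mathsf D_n$. Under each hypothesis, the possible laws of an output block form a closed convex set. By [5], at every type-I error level in $(0,1)$, the exponent for testing two such sets is the least divergence between them. Hence $\mathcal E_{\rm pvt}\ge\mathsf D_n/n$. This is the block argument used with $n=2$ in [8].

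Conversely, data processing gives $(1-\pi_{1|0})\log(1/\pi_{0|1})\le\mathsf D_n+1$ for every scheme of length $n$. Therefore
$$\mathcal E_{\rm pvt}=\mathsf D_\infty\le\mathcal E^\epsilon_{\rm pvt}\le\frac{\mathsf D_\infty}{1-\epsilon}. \tag{18}$$

All transition probabilities of an instance are positive. So the divergence in $\mathsf D_n$ has a computable modulus of continuity in the input law and the two state laws, and a grid search computes $\mathsf D_n$ to any accuracy. A computable $N$ as in Corollary 1 would then give $\mathcal E_{\rm pvt}$ to within 2, contradicting Theorem 1. ∎

Since $\mathsf D_\infty\le\log(1/\min\overline W)$, (18) also rules out an algorithm that approximates $\mathcal E^\epsilon_{\rm pvt}$ when $\epsilon$ is part of its input.

## References

[1] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

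[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, 1948.

[4] F.-W. Fu and S.-Y. Shen, "Hypothesis testing for arbitrarily varying source," *Acta Math. Sinica*, vol. 12, 1996.

[5] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[6] E. Modak, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Sequential adversarial hypothesis testing," arXiv:2511.10181.

[7] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] E. Modak, N. Sangwan, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Hypothesis testing for adversarial channels: Chernoff-Stein exponents," arXiv:2304.14166.

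[9] R. Ahlswede, "A note on the existence of the weak capacity for channels with arbitrarily varying channel probability functions and its relation to Shannon's zero error capacity," *Ann. Math. Statist.*, vol. 41, 1970.

[10] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[12] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[13] G. Yashfe, "On the recognition problem for limits of entropy polymatroids," arXiv preprint, 2025.

[14] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

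[15] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[16] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[17] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[18] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[19] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability: Towards tight results," *SIAM J. Comput.*, vol. 27, 1998.

[20] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. System Sci.*, vol. 47, 1993.

[21] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[22] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

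[23] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
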